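# A Sharp Armijo Threshold for Computing Riemannian $L^1$ Center of Mass on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when the steepest descent method with Armijo's rule finds a Riemannian $L^1$ center of mass on a Hadamard manifold from every starting point. Let $\alpha$ be the sufficient decrease parameter and $\beta$ the backtracking factor. If $\alpha\le\beta$, the method succeeds for every probability measure with finite first moment. If $\alpha>\beta$, it can fail for three data points on every Hadamard manifold of dimension at least two. For each finite noncollinear data set, we find the exact threshold for $\alpha$. For finite data in dimension at least two, almost every starting point succeeds, provided the metric is analytic or the first trial stepsize avoids a countable set. For finite data, convergence to a center is eventually linear, except in one degenerate configuration, where the distance to the center is $O(1/k)$.

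## 1 Introduction

We study the computation of the Riemannian $L^1$ center of mass, or geometric median, of points $a_1,\dots,a_n$ of a Hadamard manifold. It is a minimizer of $f(x)=\sum_i w_i\,d(x,a_i)$, and it serves as a robust substitute for the mean, for instance for positive definite matrices in imaging [1]. The function $f$ is convex, but it has a conical singularity at each data point.

In Euclidean space, the classical method is that of Weiszfeld [2]. Kuhn [3] proved that it converges to the center unless an iterate lands on a data point, Ostresh [4] showed how to continue from such a point, and Katz [5] found its local rates. Fletcher et al. [1] treated nonnegative curvature. Subgradient and proximal methods with prescribed diminishing stepsizes cover nonpositive curvature; see Yang [6], Bačák [7] and Goodwin et al. [8]. Interior-point methods reach high precision in Euclidean and hyperbolic spaces [9,10].

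Steepest descent with Armijo's rule needs neither curvature bounds nor a stepsize schedule. Bento et al. [11, Theorem 3.1] proved that it converges to the center on Hadamard manifolds under three hypotheses: the data are not collinear, no data point is a center, and $f(x^0)<\min_i f(a_i)$. The last two keep the iterates away from the singularities. Wang et al. [12] obtained linear convergence results on general complete manifolds, but their method stops at points of nondifferentiability, and their analysis takes place near a point where the gradient is continuous. Such restrictions cannot be dropped for general convex functions: Wolfe [13] and Asl and Overton [14] showed that gradient methods with line search may converge to a nonoptimal point without ever meeting a singularity.

The main novelty of this work is an analysis of the method at the singularities. Write $\alpha$ for the sufficient decrease parameter and $\beta$ for the backtracking factor, which is $1/2$ in [11,12]. At data points we use the subgradient of least norm. We prove the following.

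1. If $\alpha\le\beta$, all three hypotheses of [11] can be removed, and the data may be any probability measure with finite first moment (Theorem 3.1). For finite data on any complete Riemannian manifold, the same condition makes every cluster point stationary (Theorem 3.2).
2. For finite noncollinear data, every starting point succeeds if and only if $\alpha$ is below an explicit number $\alpha^*>\beta$ (Theorem 4.1). The condition $\alpha\le\beta$ is sharp on every Hadamard manifold of dimension at least two (Corollary 4.1).
3. For finite data in dimension at least two and any $\alpha,\beta$, almost every starting point succeeds, if the metric is analytic or the first trial stepsize avoids a countable set (Theorem 4.2).
4. For finite data, convergence to a center is eventually linear, even for collinear data or a center at a data point, with one degenerate exception (Theorem 4.3).

To our knowledge, the threshold is new even in Euclidean space. Our rates are asymptotic, unlike the complexity bounds of [9,10]. We do not treat the fixed stepsize rule of [11], which requires a Lipschitz gradient.

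Section 2 fixes the notation and states the method. Section 3 proves convergence from any starting point. Section 4 deals with the threshold, the exceptional starting points and the rates. Section 5 gives two examples with positive definite matrices, and Sect. 6 concludes.

## 2 Preliminaries

Except in Theorem 3.2, $M$ is a smooth Hadamard manifold of finite dimension $m$. Put $d_a:=d(\cdot,a)$. We use the following standard facts; see [15]. Geodesic triangles are at least as thin as their Euclidean comparison triangles. The function $d_a^2$ is smooth. The function $d_a$ is convex and, for $x\ne a$,
$$
\operatorname{grad}d_a(x)=-\frac{\exp_x^{-1}a}{d(x,a)},\qquad \operatorname{Hess}d_a(x)(\xi,\xi)\ge\frac{\|\xi\|^2-\langle \xi,\operatorname{grad}d_a(x)\rangle^2}{d(x,a)}. \tag{1}
$$
We set $\operatorname{grad}d_a(a):=0$. The letters $c,C$ denote positive constants that may change from line to line.

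In normal coordinates at $z$, points and tangent vectors become vectors of $\mathbb R^m$, whose Euclidean norm and product are written $|v|$ and $v\cdot v'$. Then $d_z(v)=|v|$ and $\operatorname{grad}d_z(v)=v/|v|$ for $v\neq0$. For small $v,\xi$, Taylor's formula gives
$$
\exp_v\xi=v+\xi+R(v,\xi),\qquad |R|+|D_vR|\le C|\xi|^2,\qquad |D_\xi R|\le C|\xi|. \tag{2}
$$

Let $\mu$ be a Borel probability measure on $M$ with finite first moment, and let
$$
f(x):=\int_M d(x,a)\,d\mu(a).
$$
This function is convex, $1$-Lipschitz and coercive. Its minimizers, the *centers*, form a nonempty compact convex set $S$, and we write $f^*=\min f$. By *finite data* we mean $\mu=\sum_{i=1}^n w_i\delta_{a_i}$ with distinct $a_i$ and positive $w_i$. They are *collinear* if one geodesic contains $A:=\{a_1,\dots,a_n\}$.

Define
$$
w(x):=\mu(\{x\}),\qquad g(x):=\int_M\operatorname{grad}d_a(x)\,d\mu(a).
$$
Dominated convergence gives the directional derivative $f'(x;\xi)=\langle g(x),\xi\rangle+w(x)\|\xi\|$. Hence $x\in S$ if and only if $\|g(x)\|\le w(x)$; cf. [6]. Following [3,4], put
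$$
G(x):=\Big(1-\frac{w(x)}{\|g(x)\|}\Big)g(x)\ \text{ if }\|g(x)\|>w(x),\qquad G(x):=0\ \text{ otherwise}. \tag{3}
$$
If $w(x)=0$, then $G(x)=\operatorname{grad}f(x)$. In all cases $\|G\|\le1$, $\|G-g\|\le w$ and $f'(x;-G(x))=-\|G(x)\|^2$. In particular $f'(x;\xi)\ge\langle G(x),\xi\rangle$, so by convexity
$$
f(y)\ge f(x)+\langle G(x),\exp_x^{-1}y\rangle,\qquad x,y\in M. \tag{4}
$$

Fix $\alpha,\beta\in\,]0,1[$ and $\bar t>0$. Put $\Phi_t(x):=\exp_x(-tG(x))$, and call $t>0$ *acceptable* at $x$ if
$$
f(\Phi_t(x))\le f(x)-\alpha t\|G(x)\|^2. \tag{5}
$$
All small $t$ are acceptable and, by convexity, the acceptable values form an interval.

**Steepest Descent Method (SDM)**

**Step 1.** Take any $x^0\in M$.

**Step 2.** Let $t_k$ be the largest element of $\{\bar t\beta^j:j=0,1,\dots\}$ that is acceptable at $x^k$, and set $x^{k+1}:=\Phi_{t_k}(x^k)$.

We write $G_k:=G(x^k)$ and $x^{k+1}=T(x^k)$. The rule in [11] is the case $\bar t=1$, $\beta=1/2$. Summing (5) gives
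$$
\sum_k t_k\|G_k\|^2<\infty. \tag{6}
$$

We record a known growth property; cf. [6,11].

**Proposition 2.1** *For finite noncollinear data and any $z\in M$, the function $h:=f-w(z)d_z$ has positive definite Hessian at $z$. Moreover, $S$ is a single point $x^*$, and $f(x)-f^*\ge c\,d^2(x,x^*)$ near $x^*$.*

*Proof* If $\operatorname{Hess}h(z)(\xi,\xi)=0$ with $\xi\ne0$, then by (1) all data lie on the geodesic through $z$ tangent to $\xi$, a contradiction. For $z\in S$ and small $\xi$, we obtain $f(\exp_z\xi)\ge f^*+f'(z;\xi)+c\|\xi\|^2\ge f^*+c\|\xi\|^2$. Since $S$ is convex, $S=\{z\}$. □

## 3 Computing Riemannian $L^1$ Center of Mass from Any Starting Point

The usual quasi-Fejér argument, as in [12], shows that the iterates have a limit.

**Proposition 3.1** *Every sequence generated by SDM converges.*

*Proof* The iterates lie in the compact convex set $\{f\le f(x^0)\}$. Let $z$ be a cluster point. Then $f(z)\le f(x^k)$, so $\langle G_k,\exp_{x^k}^{-1}z\rangle\le0$ by (4). The Hessian of $d_z^2$ is bounded on that set, and Taylor's formula gives
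$$
d^2(x^{k+1},z)\le d^2(x^k,z)+Ct_k^2\|G_k\|^2 .
$$
The last term is summable by (6), since $t_k\le\bar t$. Thus $d(x^k,z)$ converges, necessarily to zero. □

The difficulty is to show that the limit is a center. The next lemma shows that a nonoptimal limit can be approached from only one direction, whatever the stepsizes.

**Lemma 3.1** *Let $\ell>w\ge0$, let $\lambda:=\ell+w$, and let $e\in\mathbb R^m$ be a unit vector. Suppose that $0\ne v_k\to0$ and, with $u_k:=v_k/|v_k|$ and $t_k>0$,*
$$
v_{k+1}=v_k-t_k(wu_k+q_k),\qquad \liminf q_k\cdot e\ge\ell,\qquad \limsup q_k\cdot u_k\le\ell .
$$
*Then $\tau_k:=\sum_{j\ge k}t_j$ is finite, $u_k\to e$, and $|v_k|/\tau_k\to\lambda$.*

*Proof* Let $b:=\liminf u_k\cdot e\in[-1,1]$ and $0<\varepsilon<\ell+wb$. For large $k$,
$$
(v_k-v_{k+1})\cdot e\ge(\ell+wb-\varepsilon)t_k,\qquad |v_k|-|v_{k+1}|\le(v_k-v_{k+1})\cdot u_k\le(\lambda+\varepsilon)t_k .
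$$
Summing from $k$ to infinity, we find that $\tau_k<\infty$ and
$$
(\ell+wb-\varepsilon)\tau_k\le v_k\cdot e\le|v_k|\le(\lambda+\varepsilon)\tau_k. \tag{7}
$$
Letting $\varepsilon\to0$ gives $b\ge(\ell+wb)/(\ell+w)$, that is, $b\ge1$. Hence $u_k\to e$, and (7) gives the last assertion. □

**Proposition 3.2** *Suppose that SDM converges to $z\notin S$. Put $w:=w(z)$, $\lambda:=w+\|g(z)\|$ and $\tau_k:=\sum_{j\ge k}t_j$. Then $w>0$, $\tau_k<\infty$ and*
$$
\lim_{k\to\infty}\frac{d(x^k,z)}{\tau_k}=\lambda,\qquad \limsup_{k\to\infty}\frac{\beta\tau_k}{t_k}\le1-\frac{(1-\alpha)\lambda}{2w}. \tag{8}
$$

*Proof* No $G_k$ vanishes, so $f(x^k)$ decreases strictly and $x^k\ne z$. Let $v_k$ represent $x^k$ in normal coordinates at $z$. Put $u_k:=v_k/|v_k|$, $g:=g(z)$ and $e:=g/|g|$.

For each $a\ne z$, we have $\operatorname{grad}d_a(v_k)\to\operatorname{grad}d_a(z)$. Also $w(x^k)\le\mu\{a:0<d(a,z)\le|v_k|\}\to0$. By dominated convergence,
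$$
G_k=wu_k+g+o(1).
$$
Since $|g|>w$, (6) gives $t_k\to0$. Then (2) gives $v_{k+1}=v_k-t_k(wu_k+g+o(1))$. Lemma 3.1 with $\ell=|g|$ yields $\tau_k<\infty$, the first limit in (8), $u_k\to e$ and $G_k\to\lambda e$.

For large $k$ we have $t_k<\bar t$, so $s_k:=t_k/\beta$ is not acceptable. The corresponding trial point is
$$
y_k:=\Phi_{s_k}(v_k)=v_k-\lambda s_ku_k+o(s_k).
$$
Writing $r_+=\max\{r,0\}$, we get
$$
|y_k|-|v_k|=-\lambda s_k+2(\lambda s_k-|v_k|)_+ +o(s_k).
$$
Let $h:=f-wd_z$. The functions $d_a$, $a\ne z$, are uniformly Lipschitz, and each is smooth near $z$. Dominated convergence therefore gives
$$
h(y_k)-h(v_k)=g\cdot(y_k-v_k)+o(s_k)=-\lambda|g|s_k+o(s_k).
$$
The failure of (5) at $s_k$ now implies
$$
2w\Big(\lambda-\frac{\beta|v_k|}{t_k}\Big)_+\ge(1-\alpha)\lambda^2-o(1). \tag{9}
$$
The right-hand side is eventually positive. Hence $w>0$, and the second part of (8) follows from the first. □

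For $z\notin S$, define
$$
\alpha(z):=1-\frac{2(1-\beta)\,w(z)}{w(z)+\|g(z)\|}. \tag{10}
$$
Since $\|g(z)\|>w(z)$, we always have $\alpha(z)>\beta$.

**Theorem 3.1** *Let $\mu$ be a probability measure with finite first moment on a Hadamard manifold. From any starting point, SDM converges either to a center or to an atom $z\notin S$ of $\mu$ with $\alpha(z)\le\alpha$. In particular, if $\alpha\le\beta$, it converges to a Riemannian $L^1$ center of mass from every starting point.*

*Proof* The limit $z$ exists by Proposition 3.1. If $z\notin S$, then $w>0$ by Proposition 3.2. Since $\tau_k>t_k$, (8) gives $\beta\le1-(1-\alpha)\lambda/(2w)$, which is equivalent to $\alpha(z)\le\alpha$. □

**Remark 3.1** For finite data with $f(x^0)<\min_if(a_i)$, the limit cannot be a data point. Thus Theorem 3.1 contains the Armijo case of [11, Theorem 3.1] for every $\alpha$.

Next, we show that the mechanism does not depend on curvature. Let $M$ be any complete connected Riemannian manifold, with finite data. For $a\ne x$, let $U(x,a)$ be the convex hull of the velocities at $x$ of the unit speed minimizing geodesics from $a$ to $x$. Put
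$$
K(x):=\sum_{a_i\ne x}w_iU(x,a_i).
$$
Call $x$ *stationary* if $\operatorname{dist}(0,K(x))\le w(x)$. On a Hadamard manifold this means $x\in S$.

The function $d_a$ is locally semiconcave away from $a$; see [16]. Together with the first variation formula, this gives, in a small chart around any point other than $a$,
$$
d_a(v')\le d_a(v)+\langle u,v'-v\rangle_v+C|v'-v|^2\qquad\text{for all }u\in U(v,a). \tag{11}
$$
We run SDM with any element of $K(x^k)$ in place of $g(x^k)$ in (3). If $G_k=0$, then $x^k$ is stationary and we keep the sequence constant. Otherwise (11) shows that small stepsizes are acceptable.

**Theorem 3.2** *For finite data on a complete connected Riemannian manifold and $\alpha\le\beta$, every cluster point of SDM is stationary.*

*Proof* Suppose that a cluster point $z$ is not stationary. Then $f(x^k)$ decreases strictly to $f(z)$, so $x^k\neq z$. Let $g$ be the element of least norm of $K(z)$. Put $w:=w(z)$, $\ell:=|g|>w$, $e:=g/\ell$ and $\lambda:=\ell+w$. Every $q\in K(z)$ satisfies $q\cdot e\ge\ell$.

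For iterates near $z$, use $v_k,u_k$ as before and write $G_k=wu_k+q_k$. Limits of minimizing geodesics are minimizing, so $q_k$ is arbitrarily close to $K(z)$ when $v_k$ is small. Hence $\|G_k\|\ge c$ for iterates in some ball $B(z,\delta)$. By (5), the quantity
$$
d(x^k,z)+\frac{f(x^k)-f(z)}{\alpha c}
$$
is nonincreasing once it is below $\delta$. It tends to zero along a subsequence, so $x^k\to z$. Consequently $t_k\to0$ and $\liminf q_k\cdot e\ge\ell$.

Sum (11) with weights $w_i$ over $a_i\ne z$, once for $(v,v')=(v_k,0)$ and once for $(v,v')=(0,v_k)$. Adding the results gives $q_k\cdot u_k\le g\cdot u_k+o(1)\le\ell+o(1)$. By (2) and Lemma 3.1, $u_k\to e$ and $|v_k|/\tau_k\to\lambda$. It follows that $G_k\cdot e\to\lambda$.

For large $k$, the stepsize $s_k=t_k/\beta$ is not acceptable, so (11) gives
$$
-\alpha|G_k|^2\le-q_k\cdot G_k+w\,\frac{|v_k-s_kG_k|-|v_k|}{s_k}+o(1). \tag{12}
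$$
If $s_k/|v_k|\to0$ along a subsequence, the right-hand side equals $-|G_k|^2+o(1)$ there, which is impossible. Hence $|v_k|=O(t_k)$, and then $|v_{k+1}|=O(t_k)$.

The components of $v_k$ and $v_{k+1}$ orthogonal to $e$ are therefore $o(t_k)$. By (2), $G_k\to\lambda e$ and $q_k\to g$. Now (12) becomes (9), which forces $\alpha>\beta$ as in Theorem 3.1. This is a contradiction. □

## 4 Exact Threshold and Rate of Convergence for Finite Data

From now on, $M$ is a Hadamard manifold and the data are finite. We begin with an estimate for one step near a data point.

**Lemma 4.1** *Let $a\in A$ have weight $w$, and let $\eta>0$. There is $\delta>0$ such that, in normal coordinates at $a$, for $|v|,|v'|,t\in\,]0,\delta]$,*
$$
|\Phi_t(v)-\Phi_t(v')-(v-v')|\le\frac{(w+\eta)\,t}{\min\{|v|,|v'|\}}\,|v-v'|.
$$

*Proof* Put $r:=\min\{|v|,|v'|\}$. Near $a$, the field $G$ is $wv/|v|$ plus a smooth field. Projection onto the ball of radius $r$ is nonexpansive, so $|G(v)-G(v')|\le(w/r+C)|v-v'|$. By (2), the left-hand side of the assertion is at most
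$$
t|G(v)-G(v')|+Ct^2\big(|v-v'|+|G(v)-G(v')|\big).
$$
The claim follows for small $\delta$. □

**Theorem 4.1** *For finite noncollinear data, let $\alpha^*:=\min\{\alpha(a):a\in A\setminus S\}$, with $\alpha(a)$ given by (10). Then SDM converges to the center from every starting point if and only if $\alpha<\alpha^*$. More precisely, if $a\in A\setminus S$ and $\alpha\ge\alpha(a)$, some sequence generated by SDM converges to $a$ without ever meeting $A$.*

*Proof* Sufficiency follows from Theorem 3.1. Suppose that $\alpha\ge\alpha(a)$. Put $w:=w(a)$, $g:=g(a)$, $e:=g/|g|$, $\lambda:=w+|g|$ and $h:=f-wd_a$. By Proposition 2.1, $H:=\operatorname{Hess}h(a)(e,e)>0$. We first find points near $a$ that SDM sends exactly to $a$. All asymptotic statements below are for $t\to0$.

Let $p=p_t$ maximize $f-d_a^2/(2t)$, and put $r:=d(p,a)$ and $L:=r/t$. Since $f$ is $1$-Lipschitz and $f'(a;e)>0$, such a point exists and $0<r\le2t$. For small $t$, we have $p\notin A$, and the first-order condition gives
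$$
G(p)=L\operatorname{grad}d_a(p),\qquad \Phi_t(p)=a,\qquad \operatorname{grad}h(p)=(L-w)\operatorname{grad}d_a(p).
$$
The last vector tends to $g$. As $L>0$ and $|g|>w$, we obtain $L\to\lambda$ and $\operatorname{grad}d_a(p)\to e$.

Let $\gamma$ be the unit speed geodesic with $\gamma(0)=p$ and $\gamma(r)=a$, and let $\psi:=h\circ\gamma$. Then $\psi'(0)=w-L$, and $\psi''=H+o(1)$ uniformly on $[0,r/\beta]$. From $\psi'(r)\ge-|g|$, we get
$$
L\le\lambda+(H+o(1))r. \tag{13}
$$
For $0<s\le r/\beta$, the stepsize $s/L$ is acceptable at $p$ exactly when the number
$$
Q(s):=\frac{f(\gamma(s))-f(p)}{s}+\alpha L=-(1-\alpha)L+2w\Big(1-\frac rs\Big)_+ +(H+o(1))\frac s2
$$
is nonpositive. Clearly $Q(r)<0$ for small $t$. By (13),
$$
Q(r/\beta)\ge\big[2(1-\beta)w-(1-\alpha)\lambda\big]+\Big(\frac1{2\beta}-(1-\alpha)+o(1)\Big)Hr .
$$
The bracket is nonnegative because $\alpha\ge\alpha(a)$. Also $1-\alpha<1-\beta<1/(2\beta)$. Hence $Q(r/\beta)>0$ for small $t$.

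Take $t=\bar t\beta^j$ with $j$ large. The two strict inequalities persist near $p_t$, and acceptable stepsizes form an interval, so $T=\Phi_t$ near $p_t$. Lemma 4.1 with small $\eta$ gives $|D\Phi_t(p_t)-I|\le(w+\eta)/L<1$. Thus $T$ maps every neighborhood of $p_t$ onto a neighborhood of $a$.

We finish with a nested set construction, as for snap-back repellers [17]. Since $p_t\to a$, we can successively choose closed balls $V_k\subset B(a,2^{-k})\setminus A$, centered at such points $p_t$, with $T$ continuous on $V_k$ and $V_{k+1}\subset T(V_k)$. The sets $\{x:T^j(x)\in V_j\text{ for }0\le j\le k\}$ are nonempty, compact and nested. Any $x^0$ in their intersection generates the required sequence. □

**Corollary 4.1** *If $\alpha>\beta$, any three noncollinear points of a Hadamard manifold can be given positive weights such that the center is not a data point and SDM converges to a nonoptimal point from some $x^0$.*

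*Proof* Take weights proportional to $(\sigma,1,1)$, and put $\sigma_0:=\|\operatorname{grad}d_{a_2}(a_1)+\operatorname{grad}d_{a_3}(a_1)\|>0$. For $\sigma=\sigma_0$, the unique center is $a_1$, so $\|g(a_i)\|>w_i$ for $i=2,3$. These inequalities persist for $\sigma$ slightly below $\sigma_0$. For such $\sigma$ also $a_1\notin S$, and $\alpha(a_1)\to\beta$ as $\sigma\uparrow\sigma_0$. Apply Theorem 4.1. □

Now we show that failure is exceptional. As in work on saddle avoidance, for example [18], we need preimages of null sets to be null.

**Proposition 4.1** *Let $m\ge2$, and let $Z_t$ be the set of points of $M\setminus A$ where $D\Phi_t$ is singular. Then $Z_t$ has volume zero for all but countably many $t>0$. If the metric is real analytic, this holds for every $t>0$.*

*Proof* Fix $x\notin A$. In a parallel orthonormal frame along $t\mapsto\Phi_t(x)$, the matrix $J(t)=D\Phi_t(x)$ solves the Jacobi equation with $J(0)=I$ and $J'(0)=-\operatorname{Hess}f(x)$. Hence $J^\top J'$ is symmetric for all $t$. Thus $J'(t_0)$ maps $\ker J(t_0)$ into the orthogonal complement of the range of $J(t_0)$. It does so injectively, by uniqueness for the Jacobi equation. Therefore $\det J$ vanishes at $t_0$ to order exactly $\dim\ker J(t_0)$, and it has finitely many zeros in each bounded interval.

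Suppose that uncountably many $Z_t$ had positive volume. Then there would be a ball $B$ and $\varepsilon>0$ with $\operatorname{vol}(Z_t\cap B)>\varepsilon$ for infinitely many $t$ in a bounded interval. Since $B$ has finite volume, some $x$ would lie in infinitely many of these sets, a contradiction.

If the metric is analytic, $\Phi_t$ is analytic on the connected set $M\setminus A$. For any $y$ with $\operatorname{dist}(y,A)>2t$, a maximizer $x$ of $f-d_y^2/(2t)$ satisfies $d(x,y)\le2t$. Hence $x\notin A$ and $\Phi_t(x)=y$. The image of $\Phi_t$ thus contains an open set. By Sard's theorem, the analytic Jacobian determinant is not identically zero, so its zero set is null. □

**Theorem 4.2** *Let $m\ge2$, and fix finite data and $\alpha,\beta\in\,]0,1[$. For all but countably many $\bar t>0$, SDM converges to a center from almost every starting point. If the metric is real analytic, this holds for every $\bar t>0$.*

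*Proof* By Proposition 4.1, we may assume that $Z_t$ is null for each $t=\bar t\beta^j$. Outside $A\cup Z_t$, the map $\Phi_t$ is a local diffeomorphism. Hence preimages of null sets under $T$ are null.

Fix $a\in A\setminus S$, with $w$ and $\lambda$ as above. Since $\lambda>2w$, we can choose $\eta\in\,]0,\lambda[$ with $\theta:=(w+\eta)/(\lambda-\eta)<1/2$. Take $\delta$ from Lemma 4.1. Let $N$ be the set of starting points whose iterates $v_k$, in normal coordinates at $a$, tend to zero and satisfy, for all $k\ge0$,
$$
|v_k|,\tau_k\le\delta,\qquad(\lambda-\eta)\tau_k\le|v_k|\le(\lambda+\eta)\tau_k,\qquad\beta\tau_k\le\alpha t_k. \tag{14}
$$
The upper bound in (8) is less than $\alpha$, so every sequence converging to $a$ eventually enters $N$. By Theorem 3.1, it suffices to prove that $N$ is null.

Take two such sequences $v_k,v_k'$, labeled so that $\tau_0\ge\tau_0'$. We claim that
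$$
|v_0-v_0'|\le C(\tau_0-\tau_0')^{1-\theta}, \tag{15}
$$
with $C$ independent of the sequences. Suppose that $t_k=t_k'$ for $k<j$. Then $\tau_k-\tau_k'=\tau_0-\tau_0'\geq0$ for $k\le j$, and Lemma 4.1 gives
$$
|v_{k+1}-v_{k+1}'|\ge(1-\theta t_k/\tau_k')\,|v_k-v_k'|,\qquad k<j.
$$
The factor is at least $1/2$. By Bernoulli's inequality, it is also at least $(\tau_{k+1}'/\tau_k')^\theta$. Use the first bound for $k=j-1$ and the second for smaller $k$. Since $\tau'_{j-1}\ge t_{j-1}\ge\beta\tau_j$ and $|v_j-v_j'|\le2(\lambda+\eta)\tau_j$, we obtain
$$
|v_0-v_0'|\le2\Big(\frac{\delta}{\beta\tau_j}\Big)^{\theta}|v_j-v_j'|\le C\tau_j^{1-\theta}. \tag{16}
$$
This also holds for $j=0$.

If all stepsizes agree, letting $j\to\infty$ gives $v_0=v_0'$. Otherwise, let $j$ be the first index at which they differ. If $t_j<t_j'$, then (14) gives $\tau_j\le\alpha t_j/\beta\le\alpha t_j'<\tau_j'$, which is false. So $t_j'\le\beta t_j$, and $\tau_j'\le\alpha t_j\le\alpha\tau_j$. Hence $\tau_0-\tau_0'\ge(1-\alpha)\tau_j$, and (16) proves (15).

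Divide the range $]0,\delta]$ of $\tau_0$ into intervals of length at most $\varepsilon$. By (15), $N$ is covered by $O(1/\varepsilon)$ sets of diameter $O(\varepsilon^{1-\theta})$. Its outer volume is therefore $O(\varepsilon^{m(1-\theta)-1})$. This tends to zero because $m\ge2$ and $\theta<1/2$. □

We turn to the rate. Call the data *degenerate* if they are noncollinear and their center is a data point $a$ with $\|g(a)\|=w(a)$. This is the equality case that also appears in Katz's analysis of Weiszfeld's method [5]. Put $\Delta(x):=f(x)-f^*$ and $\rho(x):=\operatorname{dist}(x,A)$. Stepsizes may shrink in proportion to $\rho$, and the following error bound compensates for this.

**Proposition 4.2** *If the data are not degenerate, then $\rho(x)\Delta(x)\ge c\operatorname{dist}^2(x,S)$ in a neighborhood of $S$.*

*Proof* If some $a\in A$ has $\|g(a)\|<w(a)$, convexity gives $\Delta(x)\ge(w(a)-\|g(a)\|)\,d(x,a)$. The claim follows, since $\rho=d_a$ near $a$. If the data are noncollinear and the center is not in $A$, it follows from Proposition 2.1.

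It remains to consider collinear data. Order them along their geodesic, and let $a$ be the first point at which the cumulative weight is at least $1/2$. If that weight exceeds $1/2$, each side of $a$ carries weight less than $1/2$. Then $\|g(a)\|<w(a)$, which is the first case.

Otherwise, let $b$ be the next data point. Let $I$ index the points up to and including $a$, and let $I'$ index the others. Then
$$
f(x)=\sum_{i\in I,\ j\in I'}2w_iw_j\big(d(x,a_i)+d(x,a_j)\big).
$$
Every term is minimal on the segment $[a,b]$, so
$$
\Delta(x)\ge2w(a)w(b)E(x),\qquad E(x):=d(x,a)+d(x,b)-d(a,b).
$$
By symmetry, assume $0<r:=d(x,a)\le d(x,b)$. Place the comparison triangle in the plane with vertices $\bar a=0$, $\bar b=(d(a,b),0)$ and $\bar x=(\xi_1,\xi_2)$. Then $E(x)\ge r-\xi_1$.

Let $D$ be the distance from $\bar x$ to $[\bar a,\bar b]$, so that $D\ge\operatorname{dist}(x,[a,b])$. If $\xi_1\ge0$, then $D=|\xi_2|$ and $r-\xi_1\ge D^2/(2r)$. If $\xi_1<0$, then $D=r$ and the same inequality holds. Hence $S=[a,b]$ and $r\Delta(x)\ge c\operatorname{dist}^2(x,S)$. Finally, $\rho=\min\{d_a,d_b\}$ near $S$. □

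**Theorem 4.3** *Let the data be finite, and suppose that SDM converges to $x^*\in S$, as it always does when $\alpha\le\beta$.*

*(a) If the data are not degenerate, there is $\nu\in\,]0,1[$, independent of $x^0$, such that $\Delta(x^{k+1})\le\nu\Delta(x^k)$ for all large $k$, and $d(x^k,x^*)=O(\nu^{k/2})$.*

*(b) If the data are degenerate, then $\Delta(x^k)=O(k^{-2})$ and $d(x^k,x^*)=O(k^{-1})$.*

*Proof* We may assume that no iterate lies in $S$. On bounded sets, $\operatorname{Hess}d_a\le\operatorname{Hess}(d_a^2/2)/d_a\le C/d_a$ away from $a$. For $x$ near $S$ and $0<t\le\rho(x)/2$, the segment from $x$ to $\Phi_t(x)$ stays at distance at least $\rho(x)/2$ from $A$. Hence
$$
f(\Phi_t(x))\le f(x)-t\|G(x)\|^2+\frac{Ct^2}{\rho(x)}\|G(x)\|^2 .
$$
It follows that $t_k\ge c\rho(x^k)$ near $S$. By (4), $\|G_k\|\ge\Delta_k/\operatorname{dist}(x^k,S)$, where $\Delta_k:=\Delta(x^k)$. For large $k$, (5) thus gives
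$$
\Delta_{k+1}\le\Delta_k-c\,\frac{\rho(x^k)\,\Delta_k^2}{\operatorname{dist}^2(x^k,S)}. \tag{17}
$$

In case (a), Proposition 4.2 turns (17) into $\Delta_{k+1}\le\nu\Delta_k$. Moreover, $d^2(x^k,x^{k+1})\le\bar t\Delta_k/\alpha$ by (5). Summing the step lengths gives the bound on $d(x^k,x^*)$.

In case (b), $\rho(x^k)=d(x^k,x^*)\le C\Delta_k^{1/2}$ for large $k$, by Proposition 2.1. Then (17) gives $\Delta_{k+1}\le\Delta_k-c\Delta_k^{3/2}$. Hence $\Delta_{k+1}^{-1/2}\ge\Delta_k^{-1/2}+c/2$, and both bounds follow. □

## 5 Examples

Let $M$ be the manifold of $2\times2$ symmetric positive definite matrices with the metric $\langle U,V\rangle_X=\operatorname{tr}(VX^{-1}UX^{-1})$. It is an analytic Hadamard manifold. The map $(x,y)\mapsto\operatorname{diag}(\exp x,\exp y)$ embeds the Euclidean plane as a totally geodesic submanifold. If the data and $x^0$ lie in this plane, so do all iterates, and we use its coordinates.

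**Example 5.1** Take the points $(0,0)$, $(1,0)$, $(0,1)$ with equal weights, and the rule of [11], that is, $\bar t=1$ and $\beta=1/2$. The norm of $g$ is $\sqrt2/3$ at the first point and $\frac23\cos\frac\pi8$ at the other two. Thus $\alpha^*=2-\sqrt2$.

For $\alpha<2-\sqrt2$, SDM converges to the center from every positive definite matrix, eventually at a linear rate. For $\alpha\ge2-\sqrt2$, it does so from almost every matrix, but some sequences converge to the identity, which is not optimal.

**Example 5.2** The orders in Theorem 4.3(b) cannot be improved in general. Put $\kappa:=1/\sqrt2$ and $w:=\sqrt2-1$. Give weight $w$ to $(0,0)$ and weight $\kappa w$ to each of $(\kappa,\pm\kappa)$. For $p\ne0$ near the origin,
$$
G(p)/w=p/|p|-(1,0)+\kappa p+O(|p|^2),
$$
and the data are degenerate with center $0$. Take $\alpha=1/4$ and $\beta=3/4$.

Let $p=(x,\kappa\zeta x^2)$ with $x>0$ small and $1/2\le|\zeta|\le4$. Then $G(p)=w\kappa x(1,\zeta)+O(x^2)$. For $t=\sigma x/w$ with $0<\sigma\le8$, we have, uniformly,
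$$
\Phi_t(p)=\big(x-\sigma\kappa x^2,\ \kappa(1-\sigma)\zeta x^2\big)+O(x^3),\qquad G(\Phi_t(p))=w\kappa x\big(1,(1-\sigma)\zeta\big)+O(x^2).
$$
Integration along the step gives
$$
\frac{f(\Phi_t(p))-f(p)}{t|G(p)|^2}=-1+\frac{\sigma\zeta^2}{2(1+\zeta^2)}+O(x).
$$
Up to $O(x)$, Armijo's rule therefore selects $\sigma$ between $\frac98(1+\zeta^{-2})$ and $\frac32(1+\zeta^{-2})$. Up to $O(x)$, the next value of $|\zeta|$ lies in
$$
\Big[\frac{|\zeta|}8+\frac9{8|\zeta|},\ \frac{|\zeta|}2+\frac3{2|\zeta|}\Big]\subset\Big[\frac34,\frac{13}4\Big].
$$
Thus the region considered is invariant for small $x$. The first coordinates satisfy $x_{k+1}=x_k-(\kappa\sigma_k+O(x_k))x_k^2$ with $1\le\sigma_k\le8$. Hence the distance to the center has exact order $1/k$. By Proposition 2.1 and Theorem 4.3(b), $\Delta(x^k)$ has exact order $1/k^2$.

## 6 Conclusions

We have shown that steepest descent with Armijo's rule and $\alpha\le\beta$ finds a Riemannian $L^1$ center of mass on a Hadamard manifold from any starting point, for any probability measure with finite first moment. With step halving, this covers every $\alpha\le1/2$, and in dimension at least two no larger value works for all data. For finite data we also obtained asymptotic rates and, in the noncollinear case, the exact threshold. We leave open whether the countable exceptional set in Theorem 4.2 is needed for smooth metrics, and whether that theorem extends to measures with infinite support.
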